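# Exhaustive canonical correlation analysis and a finite-sample chi-square test for the dimensionality in functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical correlation methods find only the part of the effective dimension reduction (EDR) space that the inverse regression curve reveals, and their tests of dimensionality are asymptotic. We remove both limitations for a Gaussian functional predictor with unknown mean and covariance. The observations are paired: the difference of the two curves becomes the predictor, and their sum joins the response. The resulting canonical directions span the whole EDR space for every link function. Under the null hypothesis, a Wilks-type statistic is stochastically bounded by a chi-square law at every sample size, even with data-driven bases. This gives a lower confidence bound and a strongly consistent estimator for the true dimensionality. The test extends to centered elliptical predictors, in finite samples under a decorrelation condition and asymptotically without it. Finally, the linearity condition is neither necessary nor sufficient for determining the dimensionality. A consistent estimator exists over countable unions of compact families of predictor laws equivalent to a known Gaussian law, whereas none exists under linearity and constant variance alone.

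**AMS subject classifications:** Primary 62H20, 62G10; secondary 62G20.

**Keywords and phrases:** Canonical correlation, Coverage condition, Effective dimension reduction, Functional regression, Linearity condition, Sequential chi-square test.

## 1. INTRODUCTION

Regression on a curve becomes manageable when the response depends on only a few linear features of that curve. Let $x$ be a random element of $L^2=L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The functional dimension reduction model is

$$y=f(\langle\beta_1,x\rangle,\ldots,\langle\beta_K,x\rangle,\varepsilon),\tag{1}$$

where $f$ is an unknown measurable link, $\varepsilon$ is independent of $x$, and $K$ is as small as possible. The span of $\beta_1,\ldots,\beta_K\in L^2$ is the effective dimension reduction (EDR) space.

Sliced inverse regression [14], its functional version [10], the spline canonical correlation method [11], and the mixed data canonical correlation (MDCANCOR) method of Wang, Lin and Zhang [18] all rest on $\Gamma_e=\operatorname{cov}(E(x\mid y))$. Their directions lie in the EDR space under the *linearity condition*, which says that the regression of $x$ on the $K$ indices is linear. They span it only under the further *coverage condition* that $\Gamma_e$ has rank $K$. The minimax theory of Chen et al. [5] assumes both conditions and a known $K$. Coverage can fail completely. In Example 5.2 of [18], $x$ is Brownian motion and the link is even, so $\Gamma_e=0$ although $K=2$.

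Choosing $K$ raises a second difficulty. Wang et al. [18] observed that the sequential chi-square test had been applied to curves in [1] without a proof of its null distribution, and they turned to a modified BIC. Li and Hsing [15] justified such tests asymptotically for a fixed number of principal components. All of these procedures target the rank of $\Gamma_e$, which may be smaller than $K$.

This paper treats $K$ itself, with no assumption on the link. For two independent observations $(x,y)$ and $(x',y')$, put

$$u=\frac{x-x'}{\sqrt2},\qquad v=\frac{x+x'}{\sqrt2},\qquad r=(y,y',v).\tag{2}$$

We show that, for Gaussian $x$, the regression of $r$ on $u$ has the original EDR space and *always* satisfies the coverage condition. The new response contains a curve, so it is unsuited to slicing. Canonical correlation handles it easily, as [18, Section 6] anticipated for multivariate responses.

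Suppose that $n$ pairs, $p$ scores of $u$ and $q$ transformations of $r$ give squared canonical correlations $\hat\lambda_j$. We prove that, when $K\le k$,

$$T_k=-(n-p-q)\sum_{j>k}\log(1-\hat\lambda_j)\tag{3}$$

is stochastically no larger than $\chi^2_{(p-k)(q-k)}$ for every $n>p+q$. This yields a valid sequential test that is consistent against every alternative with a Gaussian predictor. We then extend the test to elliptical predictors, and give a consistent estimator of $K$ for families such as diffusions with unknown drift. In contrast, no estimator of $K$ is consistent under the linearity condition alone.

Several ingredients have precedents. Zhu and Zeng [20] obtained exhaustive Fourier moments for multivariate predictors, and the population identity we use is a version of theirs. Zeng [19] gave asymptotic dimension tests in that setting. Differences of predictors appear in directional regression [13], and rotations of Gaussian samples in [9]. Our finite-sample argument combines the interlacing used by Schott [16] for normal linear models with the spherical invariance used by Läuter et al. [12] for tests of no effect. The contribution of (2) is to turn the exhaustive moments into an ordinary inverse regression with independent Gaussian residuals, to which such exact arguments apply. Theorem 4.3 follows the topological approach of [8] and the reweighting idea of [6]. Theorem 4.4 is related to the hardness of testing conditional independence [3, 17].

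Section 2 presents the method and Section 3 its sampling properties. Section 4 concerns the dimensionality. Two examples follow in Section 5 and concluding comments in Section 6. The Appendix contains the proofs.

## 2. THE PAIRED MDCANCOR METHOD

### 2.1 Canonical directions

The response may take values in any standard Borel space, and the curves are fully observed. Until Section 4.2 we assume the following.

**(a1)** $x$ is Gaussian, with unknown mean $\mu$ and unknown injective covariance operator $\Gamma$.

Let $H$ be the completion of $L^2$ under $\langle g,h\rangle_\Gamma=\langle\Gamma g,h\rangle$. Orthogonality of directions refers to this inner product. The map $h\mapsto h(x)=\langle h,x-\mu\rangle$ extends isometrically to $H$. We set $h(u)=(h(x)-h(x'))/\sqrt2$ and $h(v)=(h(x)+h(x'))/\sqrt2$.

For a closed subspace $F\subset H$, write $x_F=(h(x))_{h\in F}$. We call $F$ *sufficient* for $(x,y)$ if $y$ and $x$ are conditionally independent given $x_F$.

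Fix a countable family $\mathcal B$ of bounded functions of $y$ that contains the constant 1 and determines probability measures. For real $y$, the constant and the B-splines on all dyadic grids will do. Fix also a countable dense set $\mathcal T\subset L^2$ containing 0. Let $\pi_1,\pi_2,\ldots$ enumerate the transformations

$$\{\psi(y)-\psi(y')\}\cos\langle t,v\rangle,\qquad\{\psi(y)-\psi(y')\}\sin\langle t,v\rangle,\qquad\psi\in\mathcal B,\ t\in\mathcal T.$$

Define $m_j\in H$ by $\langle m_j,h\rangle_\Gamma=E[h(u)\pi_j(r)]$. The terms with $t=0$ carry the information used by MDCANCOR.

**Theorem 2.1.** *Assume (a1), and let $\mathcal E$ be the closed span of $m_1,m_2,\ldots$. Then $\mathcal E$ is the smallest sufficient subspace for $(x,y)$, and also the smallest sufficient subspace for $(u,r)$. Moreover, $E(h(u)\mid r)=0$ if and only if $h\perp\mathcal E$.*

Under (1), $\mathcal E$ is therefore the EDR space. Exactly $K$ canonical correlations between linear functionals of $u$ and functions of $r$ are positive, and their directions span $\mathcal E$. For a general response we define $K=\dim\mathcal E$, which may be infinite.

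### 2.2 Estimation of the canonical directions

- **Step 1.** Split $2n$ independent observations into pairs and form $(u_i,r_i)$, $i\le n$, by (2). Let $\hat\Gamma=n^{-1}\sum_i u_i\otimes u_i$.
- **Step 2.** Choose finitely many functions $\varphi_j\in L^2$ and transformations $\pi_j$. Form the matrices $C=(\langle u_i,\varphi_j\rangle)$ and $\Pi=(\pi_j(r_i))$. Delete linearly dependent columns, leaving $p$ and $q$ columns respectively.
- **Step 3.** Solve
$$C^T\Pi(\Pi^T\Pi)^{-1}\Pi^TCa=\lambda\,C^TCa.\tag{4}$$
Order the eigenvalues as $\hat\lambda_1\ge\cdots\ge\hat\lambda_p$, and take the eigenvectors orthonormal with respect to $C^TC/n$. They are the coefficient vectors of the estimated directions $\hat\beta_j$.
- **Step 4.** Let $P_k$ be the upper tail probability of $\chi^2_{(p-k)(q-k)}$ at the statistic (3). Set $P_k=1$ if $k\ge\min(p,q)$ or $p+q\ge n$.

By the *standard choice* in Step 2 we mean initial segments of a fixed orthonormal basis $(\varphi_j)$ of $L^2$ and of the sequence $(\pi_j)$ of Section 2.1.

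## 3. FINITE-SAMPLE AND ASYMPTOTIC PROPERTIES

**Theorem 3.1.** *Assume (a1) and $K\le k$. Let the functions and transformations in Step 2, and their numbers, depend in any measurable way on $r_1,\ldots,r_n$ and $\hat\Gamma$. Then*

$$P(P_k\le\alpha)\le\alpha\qquad\text{for all }n\text{ and all }\alpha\in(0,1).$$

**Remark.** Any number of sample principal components, smoothed or not, may be used, and no eigenvalue gaps are required. Knots and transformations may be tuned by any regression of the responses on the sums $v_i$.

The proof also covers the classical analysis of $n$ unpaired observations. There the columns are centered, the choices may depend on the responses and the sample covariance, and the multiplier in (3) is $n-1-p-q$. So the chi-square test for Gaussian curves is valid in finite samples when put in the form (3). Pairing is what makes it consistent for $K$.

The next result shows that the chi-square bound is attained in the limit and that all directions are recovered. Let $M=(\langle\varphi_i,m_j\rangle_\Gamma)$ be the population version of $C^T\Pi/n$.

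**Theorem 3.2.** *Assume (a1) and $K<\infty$, and use the standard choice.*

*(i) If the segments are fixed and $M$ has rank $K<\min(p,q)$, then $T_K\to\chi^2_{(p-K)(q-K)}$ in distribution. The rank equals $K$ for all sufficiently long segments.*

*(ii) Let $K\ge1$, and let both segment lengths tend to infinity and be $o(n)$. Let $b_p$ be the largest $\Gamma$-distance from a unit vector of $\mathcal E$ to $\operatorname{span}(\varphi_1,\ldots,\varphi_p)$. Then $\hat\beta_1,\ldots,\hat\beta_K$ are asymptotically $\Gamma$-orthonormal, and*

$$\max_{j\le K}\operatorname{dist}_\Gamma(\hat\beta_j,\mathcal E)=O_P\big(\sqrt{(p+q)/n}+b_p\big).$$

## 4. ESTIMATING THE DIMENSIONALITY OF THE EDR SPACE

### 4.1 Gaussian predictors

Let $P_{k,\ell}$ be the p-value from the standard choice with both segments of length $\ell$. Define

$$\hat K_\alpha=\min\Big\{k\ge0:\ P_{k,\ell}>\frac{\alpha}{\ell(\ell+1)}\ \text{ for all }\ell\le n\Big\}.$$

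**Theorem 4.1.** *Assume (a1).*

*(i) $P(\hat K_\alpha\le K)\ge1-\alpha$ for every $n$.*

*(ii) With $\alpha=n^{-2}$, $\hat K_\alpha\to K$ almost surely, whether $K$ is finite or infinite.*

*(iii) Let $Q_0,Q_1$ be laws of $(x,y)$ with the same Gaussian predictor, whose EDR spaces satisfy $\dim\mathcal E_0=k<\infty$ and $\mathcal E_1\not\subset\mathcal E_0$. Sample from $(1-\delta_n)Q_0+\delta_nQ_1$, where $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$. Then $P(\hat K_\alpha>k)\to1$ for fixed $\alpha$.*

**Remark.** The rate in (iii) cannot be improved in general. If $dQ_1/dQ_0$ is bounded, the chi-square divergence of the mixture from $Q_0$ is $O(\delta_n^2)$, so no test separates them when $\sqrt n\,\delta_n\to0$.

### 4.2 Elliptical predictors

Ellipticity is the usual justification for the linearity condition. In infinite dimension, elliptical laws are Gaussian scale mixtures [4]. We consider the following conditions.

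**(a2)** Model (1) holds and $x=RG$, where $G$ is centered Gaussian with unknown injective covariance, and $R>0$ is independent of $G$ with unknown law.

**(a3)** $\sum_{\nu\ge1}4^{-\nu}\sum_{i,j\le2^\nu}\operatorname{cor}^2(\langle\varphi_i,G\rangle,\langle\varphi_j,G\rangle)<\infty$.

No moments of $R$ are assumed. Condition (a3) holds, for instance, if the correlation matrix of the basis coefficients of $G$ has bounded operator norm.

We estimate the scale of each curve by $\hat R(x)$. We then apply the method to the predictor $x/\hat R(x)$ and the response $(y,\rho)$, where $\rho=\log\hat R(x)$. The family $\mathcal B$ is replaced by the functions $\psi(y)\cos\tau\rho$ and $\psi(y)\sin\tau\rho$, with $\psi\in\mathcal B$ and $\tau$ rational.

Under (a3), set aside one curve $x_0$ and use

$$\log\hat R(x)=\lim_{\nu\to\infty}2^{-\nu}\sum_{j\le2^\nu}\log\left|\frac{\langle\varphi_j,x\rangle}{\langle\varphi_j,x_0\rangle}\right|.\tag{5}$$

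Without (a3), take an even $N\asymp n^{3/10}$ and set aside $N+1$ groups of $N^2$ curves, which is $o(n)$ curves in all. Put $d=2N^2+1$. For each pair $l$ of the first $N$ groups, choose a nonzero $a_l\in\operatorname{span}(\varphi_1,\ldots,\varphi_d)$ with $\langle a_l,x_i\rangle=0$ for all curves in those two groups. Set

$$S(x)=\binom N2^{-1}\sum_l\log|\langle a_l,x\rangle|,\qquad\log\hat R(x)=S(x)-\bar S.\tag{6}$$

Here $\bar S$ is the average of $S(x_i)-\log|\langle\varphi_1,x_i\rangle|+c_0$ over the last group, and $c_0=E\log|\zeta|$ for standard normal $\zeta$.

If $\pi_j$ is built from $\psi,\tau,t$, put $\kappa_j=(1+\sup|\psi|)(1+|\tau|+\|t\|)$. Let $\hat M_{ij}$ be the sample mean of $\langle u,\varphi_i\rangle\pi_j(r)$ for the rescaled data. Let $\tilde K$ be the number of singular values of $(2^{-i-j}\hat M_{ij}/\kappa_j)_{i,j\le n}$ that exceed $n^{-1/4}$.

**Theorem 4.2.** *Assume (a2).*

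*(i) Under (a3) and with the rescaling (5), the conclusions of Theorem 3.1 and Theorem 4.1(i)–(ii) hold.*

*(ii) With the rescaling (6) and a fixed standard choice, $\limsup_nP(P_k\le\alpha)\le\alpha$ for $k\ge K$, and the conclusion of Theorem 3.2(i) holds. Here transformations that are linearly dependent in the population are taken to have been removed.*

*(iii) With the rescaling (6), $P(\tilde K=K)\to1$.*

### 4.3 The role of the linearity condition

Let $\gamma$ be a known centered Gaussian law with injective covariance. Our next result requires no linearity.

**(a4)** The law of $x$ has a $\gamma$-density in $\bigcup_{m\ge1}\mathcal D_m$, where each $\mathcal D_m$ is a known compact subset of $L^1(\gamma)$ consisting of almost everywhere positive densities.

**Theorem 4.3.** *There is an estimator that converges almost surely to $K$ under every law satisfying (1) and (a4).*

For example, (a4) covers all diffusions $dx=b(x)\,dt+dW$, $x(0)=0$, with unknown bounded Lipschitz drift. Indeed, the drifts with sup norm and Lipschitz constant at most $m$ are compact under locally uniform convergence. By Girsanov's formula and Pinsker's inequality, their densities with respect to Wiener measure are positive and depend continuously on $b$ in $L^1$.

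Linearity is also not enough. Fix $\Gamma$-orthonormal $\beta_1,\beta_2\in L^2$, where $\Gamma$ is the covariance of $\gamma$, and write $z_j=\langle\beta_j,x\rangle$. Fix $\delta\in(0,1)$ and an integer $J\ge2$. Let $\mathcal L$ consist of the laws of $(x,y)$ with the following properties.

- The density with respect to $\gamma\otimes\operatorname{Unif}[-1,1]$ is a continuous function of $(z_1,z_2,y)$ with values in $[1-\delta,1+\delta]$.
- $K\in\{1,2\}$, and the indices are $z_1,\ldots,z_K$.
- Given these indices, every $\langle\beta,x\rangle$ has the same conditional moments up to order $J$ as under $\gamma$.

In particular, linearity and constant conditional variance hold throughout $\mathcal L$.

**Theorem 4.4.** *(i) No sequence of estimators converges in probability to $K$ under every law in $\mathcal L$.*

*(ii) There is a law in $\mathcal L$ with $x\sim\gamma$ and $K=2$ at which, for every sample size, every test of level $\alpha$ over $\{Q\in\mathcal L:K=1\}$ has power at most $\alpha$.*

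**Remark.** In the laws used in the proof, $x$ has all moments, $y$ has a density bounded above and below, and $E(x\mid y)$ is smooth. So under such assumptions, a consistency result like [18, Theorem 4.1] can concern only the rank of $\Gamma_e$. If the density of $x$ in $\mathcal L$ is required to be Hölder continuous in $(z_1,z_2)$, with unknown exponent and constant, then (a4) holds and $K$ can be estimated consistently.

## 5. EXAMPLES

The following are exact population calculations; no simulations are reported. The predictor is centered Gaussian and the $\beta_j$ are $\Gamma$-orthonormal. Write $z_j=\beta_j(x)$, $u_j=\beta_j(u)$ and $v_j=\beta_j(v)$. Since particular transformations are used, the values are lower bounds for the squared canonical correlations between $u$ and $r$.

**Example 5.1.** Let $y=z_1^2+|z_2|+\varepsilon$ with standard normal noise, as in [18, Example 5.2]. All population canonical correlations of MDCANCOR vanish. The transformations $(y-y')v_1$ and $(y-y')v_2$ are orthogonal, with second moments $16-4/\pi$ and $10-8/\pi$. Their cross-moment matrix with $(u_1,u_2)$ is $\operatorname{diag}(2,\sqrt{2/\pi})$. The squared canonical correlations are $\pi/(4\pi-1)\approx0.27$ and $1/(5\pi-4)\approx0.085$.

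**Example 5.2.** Let $y=\operatorname{sign}(z_1z_2z_3)$. The conditional mean and covariance of $x$ given $y$ are constant, so methods based on second inverse moments fail as well. The transformations $(y-y')v_2v_3$, $(y-y')v_1v_3$ and $(y-y')v_1v_2$ give three squared canonical correlations equal to $2/\pi^3\approx0.065$.

## 6. CONCLUSION

For Gaussian curves, pairing makes canonical correlation analysis exhaustive, and the ordinary chi-square table gives finite-sample inference on the true dimensionality. Infinite dimensionality helps in the elliptical case, because it reveals the scale of each curve. Without coverage, some knowledge of the predictor law beyond the linearity condition is indispensable.

The results have limits. Pairing halves the number of rows in the analysis. The confidence statement is one-sided, as it must be, since an additional direction can be arbitrarily weak. The asymptotic statements hold for each fixed law or path, not uniformly over links. Theorem 4.3 is an existence result, and a practical estimator for its setting remains to be found.

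## APPENDIX A. PROOF OF THEOREMS

We write $\sigma_j(\cdot)$ for the $j$th largest singular value, $\mathsf P_V$ for orthogonal projection onto $V$, and $c$ for positive constants.

### A.1 Proof of Theorem 2.1

The families $x_F$ and $x_{F^\perp}$ are independent and together determine $x$. Hence $F$ is sufficient if and only if $x_{F^\perp}$ is independent of $(x_F,y)$.

Let $F$ be sufficient for $(x,y)$. Then $(x_{F^\perp},x'_{F^\perp})$ is independent of $(x_F,x'_F,y,y')$, and $u_{F^\perp}$, $v_{F^\perp}$ are independent functions of the former. So $u_{F^\perp}$ is independent of $(v_{F^\perp},x_F,x'_F,y,y')$, which determines $(u_F,r)$. Thus $F$ is sufficient for $(u,r)$.

If $F$ is sufficient for $(u,r)$ and $h\perp F$, then $h(u)$ is independent of $r$. Hence $h\perp m_j$ for all $j$, and $\mathcal E\subset F$.

It remains to show that $\mathcal E$ is sufficient for $(x,y)$. For $\psi\in\mathcal B$ and $s\in H$, let

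$$A_\psi(s)=e^{\|s\|_\Gamma^2/2}E[\psi(y)e^{is(x)}].$$

Its derivative in the direction $h$ is

$$\partial_hA_\psi(s)=ie^{\|s\|_\Gamma^2/2}E\big[\{h(x)-i\langle h,s\rangle_\Gamma\}\psi(y)e^{is(x)}\big],$$

which is continuous in $s$. Exchanging the two observations changes the sign of $u$ and fixes $v$. Also $E[h(x')e^{is(x')}]=i\langle h,s\rangle_\Gamma e^{-\|s\|_\Gamma^2/2}$. These facts give, for $t\in L^2$,

$$E\big[h(u)\{\psi(y)-\psi(y')\}e^{i\langle t,v\rangle}\big]=-i\sqrt2\,e^{i\sqrt2\langle t,\mu\rangle-\|t\|_\Gamma^2/2}\,\partial_hA_\psi(t/\sqrt2).\tag{7}$$

Since $\mathcal T$ is dense in $H$, it follows that $h\perp\mathcal E$ if and only if $\partial_hA_\psi\equiv0$ for all $\psi$.

For $s\in\mathcal E$ and $h\perp\mathcal E$ we therefore have $A_\psi(s+h)=A_\psi(s)$, that is,

$$E[\psi(y)e^{i(s+h)(x)}]=E[\psi(y)e^{is(x)}]\,E[e^{ih(x)}]=E\big[E(\psi(y)\mid x_{\mathcal E})\,e^{i(s+h)(x)}\big].$$

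Uniqueness of Fourier transforms gives $E(\psi(y)\mid x)=E(\psi(y)\mid x_{\mathcal E})$. As $\mathcal B$ is countable and determining, the two conditional laws of $y$ agree almost surely. So $\mathcal E$ is sufficient.

Finally, $h\perp\mathcal E$ makes $h(u)$ independent of $r$, while $E(h(u)\mid r)=0$ implies $h\perp m_j$ for all $j$. □

### A.2 Proof of Theorem 3.1

The $\hat\lambda_j$ are the squared cosines of the principal angles between the column spaces $\mathcal S$ of $C$ and $\mathcal Q$ of $\Pi$, padded with zeros. Write $T_k=T_k(\mathcal S,\mathcal Q)$.

**Lemma A.1.** *Let $\mathcal S,\mathcal Q,\mathcal Z$ be fixed subspaces of $\mathbb R^n$ of dimensions $p,q,k$, with $k<\min(p,q)$ and $p+q<n$. Let $O$ be Haar distributed on the group of orthogonal maps that fix $\mathcal Z$ pointwise. Then $T_k(O\mathcal S,\mathcal Q)$ is stochastically no larger than $\chi^2_{(p-k)(q-k)}$.*

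*Proof.* Choose $\mathcal W\subset\mathcal S\cap\mathcal Z^\perp$ of dimension $p-k$, and let $\mathcal S_1$ be its orthogonal complement in $\mathcal S$. Choose $\mathcal V$ of dimension $n-2k$ with $\mathcal W\subset\mathcal V\subset(\mathcal Z+\mathcal S_1)^\perp$. Let $O'$ be an independent Haar orthogonal map of $\mathcal V$, extended by the identity on $\mathcal V^\perp$. Then $OO'$ has the law of $O$, and

$$T_k(OO'\mathcal S,\mathcal Q)=T_k(\mathcal S_1\oplus O'\mathcal W,\ O^T\mathcal Q).$$

Condition on $O$. Choose $\mathcal Q_1\subset O^T\mathcal Q\cap\mathcal S_1^\perp$ of dimension $q-k$. Choose $\mathcal Q_2\subset\mathcal V$ of dimension $q-k$ containing $\mathsf P_{\mathcal V}\mathcal Q_1$. On $\mathcal Q_1$ we have $\mathsf P_{O'\mathcal S}=\mathsf P_{O'\mathcal W}\mathsf P_{\mathcal V}$, and $\mathsf P_{\mathcal V}:\mathcal Q_1\to\mathcal Q_2$ is a contraction. Cauchy interlacing therefore gives

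$$\hat\lambda_{k+j}\le\sigma_j^2\big(\mathsf P_{O'\mathcal S}|_{\mathcal Q_1}\big)\le\sigma_j^2\big(\mathsf P_{O'\mathcal W}|_{\mathcal Q_2}\big)=:\rho_j^2 .$$

The space $O'\mathcal W$ is uniformly distributed in $\mathcal V$. By Wilks' factorization [2, Theorem 8.4.1], $\prod_j(1-\rho_j^2)$ is distributed as a product of $p-k$ independent $\operatorname{Beta}(a_i,b)$ variables, where

$$a_i=\frac{n-k-q-i+1}2,\qquad b=\frac{q-k}2,\qquad i=1,\ldots,p-k.$$

Put $a=(n-p-q)/2$, so that $a_i\ge a+1/2$. Consider the ratio of the density of $-\log\operatorname{Beta}(a_i,b)$ to the gamma density with shape $b$ and rate $a$. Its logarithmic derivative at $s>0$ is

$$-(a_i-a)+(b-1)\Big(\frac1{e^s-1}-\frac1s\Big).$$

The last factor lies in $(-1/2,0)$ and $b\ge1/2$, so the derivative is negative. A decreasing likelihood ratio implies stochastic order. Hence $-2a\log\operatorname{Beta}(a_i,b)$ is stochastically no larger than $\chi^2_{q-k}$. Summing over $i$ proves the lemma. □

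To prove the theorem, enlarge $\mathcal E$ to a $k$-dimensional space with orthonormal basis $h_1,\ldots,h_k$. This space is sufficient for $(u,r)$. With $Z=(h_j(u_i))$, we can write

$$u_i=\sum_{j\le k}Z_{ij}E[h_j(u)u]+w_i,\tag{8}$$

where the $w_i$ are i.i.d. centered Gaussian curves, independent of $(Z,r_1,\ldots,r_n)$.

Condition on $(Z,r_1,\ldots,r_n)$, and let $\mathcal Z$ be the column space of $Z$. Apply an orthogonal matrix $O$ fixing $\mathcal Z$ pointwise to the column of curves $(u_1,\ldots,u_n)^T$. By (8), the conditional law of this column is unchanged. The operator $\hat\Gamma$ is unchanged too, and hence so are the choices in Step 2 and the numbers $p,q$. The pair $(\mathcal S,\mathcal Q)$ becomes $(O\mathcal S,\mathcal Q)$.

The rejection probability is thus unchanged if $\mathcal S$ is replaced by $O\mathcal S$ with an independent Haar $O$. Given the data, Lemma A.1 bounds that probability by $\alpha$.

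For the unpaired version, first multiply the column of curves and the matrix $\Pi$ by an $(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to the constant vector. This removes the mean and gives a representation (8) with $n-1$ rows. The same argument then applies. □

### A.3 Proof of Theorem 3.2

The $m_j$ span $\mathcal E$ and the $\varphi_i$ are total in $H$, so $M$ has rank $K$ for long segments. Use $\Gamma$-orthonormal coordinates on $H_p=\operatorname{span}(\varphi_1,\ldots,\varphi_p)$, with the first $K$ spanning $\mathsf P_{H_p}\mathcal E$ and the rest spanning $H_p\cap\mathcal E^\perp$. Then $C=(C_1,C_2)$ has independent standard normal entries, and $C_2$ is independent of $\Pi$.

(i) Orthonormalize the transformations in the population so that the last $q-K$ span the null space of $M$. Then $M=\operatorname{diag}(M_{11},0)$ with $M_{11}$ invertible. Let $\hat M=C^T\Pi/n$. Given $\Pi$, the last $p-K$ rows of $\sqrt n\hat M$ are independent $N(0,\Pi^T\Pi/n)$ vectors. Also $\hat M\to M$, and $C^TC/n$ and $\Pi^T\Pi/n$ tend to identity matrices.

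Multiplication by a matrix $I+o_P(1)$ changes every singular value by a factor $1+o_P(1)$. Hence $\hat\lambda_j=(1+o_P(1))\sigma_j^2(\hat M)$. Block elimination by such matrices reduces $\hat M$ to a block diagonal matrix with blocks $\hat M_{11}$ and

$$\hat M_{22}-\hat M_{21}\hat M_{11}^{-1}\hat M_{12}=\hat M_{22}+o_P(n^{-1/2}).$$

Thus $T_K=n\|\hat M_{22}\|_F^2+o_P(1)$, which has the stated limit.

(ii) Canonical correlations increase when the column spaces are enlarged. Comparison with a fixed choice of rank $K$ shows that $\hat\lambda_K$ is bounded away from zero in probability. Standard bounds for Gaussian matrices [7] give

$$\|C^TC/n-I\|_{op}=O_P(\sqrt{p/n}),\qquad\|\mathsf P_{\mathcal Q}C_2\|_{op}=O_P(\sqrt{p+q}).$$

The first bound gives asymptotic orthonormality. Let $a=(a_1,a_2)$ be one of the first $K$ eigenvectors. The last $p-K$ rows of (4), divided by $n$, yield $\|a_2\|=O_P(\sqrt{(p+q)/n})$. The component $a_1$ represents $\mathsf P_{H_p}h$ for some $h\in\mathcal E$ with $\|h\|_\Gamma\le\|a\|(1-b_p^2)^{-1/2}$. It lies within $b_p\|h\|_\Gamma$ of $h$, and $b_p\to0$. □

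### A.4 Proof of Theorem 4.1

(i) Apply Theorem 3.1 with $k=K$, and sum the levels over $\ell$.

(ii) For any choice in Step 2,

$$\hat\lambda_{k+1}\ge\frac{\sigma_{k+1}^2(C^T\Pi/n)}{\|C^TC/n\|_{op}\,\|\Pi^T\Pi/n\|_{op}}.\tag{9}$$

If $k<K$, some fixed $\ell$ gives $\operatorname{rank}M>k$. By (9) and the strong law, $\liminf T_k/n>0$ almost surely, so $P_{k,\ell}$ decays exponentially. Hence $\liminf\hat K_\alpha\ge K$. Part (i) and the Borel–Cantelli lemma give the reverse inequality.

(iii) Superscripts indicate the law. The span of the $\varphi_i$ is dense in $H$ and $\mathcal E_0$ is finite-dimensional. So this span contains a unit vector $h$ that is orthogonal to $\mathcal E_0$ but not to $\mathcal E_1$. It also contains $g_1,\ldots,g_k$ whose projections span $\mathcal E_0$.

We claim that no $g\in H$ satisfies $\langle h,m_j^1\rangle_\Gamma=\langle g,m_j^0\rangle_\Gamma$ for all $j$. Otherwise (7) gives $\partial_hA_\psi^1=\partial_gA_\psi^0$. The right side is invariant under translation along $h$. So for $s\perp h$ the function

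$$\tau\mapsto A_\psi^1(s+\tau h)=e^{\|s\|_\Gamma^2/2}e^{\tau^2/2}E[D(\zeta)e^{i\tau\zeta}]$$

is affine, where $\zeta=h(x)$ and $D(\zeta)=E^1[\psi(y)e^{is(x)}\mid\zeta]$. Fourier uniqueness forces $D$ to be affine. Being bounded, it is constant. Thus $\partial_hA^1_\psi\equiv0$ for every $\psi$, so $h\perp\mathcal E_1$, a contradiction.

Consequently the $k$ sequences $(\langle g_i,m_j^0\rangle_\Gamma)_j$ and the sequence $(\langle h,m_j^1\rangle_\Gamma)_j$ are linearly independent. Take $\ell$ so large that $g_1,\ldots,g_k,h\in H_\ell$ and the first $\ell$ terms of these sequences form a matrix $M_*$ of rank $k+1$.

By (7), the mixture with weight $\delta$ has $m_j=(1-\delta)m_j^0+\delta m_j^1$. Its cross-moment matrix for the directions $g_1,\ldots,g_k,h$ is $\operatorname{diag}(1,\ldots,1,\delta)(M_*+O(\delta))$. Hence $\sigma_{k+1}(M)\ge c\delta_n$, while the sampling error is $O_P(n^{-1/2})$. By (9), $T_0\ge\cdots\ge T_k\to\infty$ in probability at this fixed $\ell$. □

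### A.5 Proof of Theorem 4.2

In this proof $\Gamma$ is the covariance of $G$. Moving a constant into $R$, we assume $\operatorname{var}\langle\varphi_1,G\rangle=1$. We may take $\varepsilon$ independent of $(R,G)$.

*Reduction to a Gaussian model.* The space $\operatorname{span}(\beta_1,\ldots,\beta_K)$ is sufficient for the regression of $(y,\log R)$ on $G$. Let $F$ be the smallest sufficient subspace, and change basis so that the first $\dim F$ of the $\beta_j$ span $F$.

For $\psi\in\mathcal B$, write $E(\psi(y)\mid G,R)=g(Rz)$ with $z=(\langle\beta_j,G\rangle)_{j\le K}$. By sufficiency, $g(Rz)$ is almost surely a function of $R$ and $G_F$. Fix a suitable value of $R$ by Fubini's theorem. Since $z$ has a positive density, $g$ is Lebesgue almost everywhere a function of its first $\dim F$ arguments. So (1) holds with $\dim F$ indices, and $\dim F=K$. The enlarged family of Section 4.2 determines the law of $(y,\log R)$, so Theorem 2.1 applies to this model.

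We also need one Gaussian fact. The function $\log|\zeta|-c_0$ is even and centered, so its Hermite expansion starts at degree two. Hence, for unit vectors $a,a'\in H$ and a closed subspace $V$,

$$\operatorname{cov}(\log|a(G)|,\log|a'(G)|)\le c\langle a,a'\rangle_\Gamma^2,\qquad\big\|E(\log|a(G)|-c_0\mid G_V)\big\|_2\le c\|\mathsf P_Va\|_\Gamma^2.\tag{10}$$

*Proof of (i).* Write $x_0=R_0G_0$. The average in (5) is $\log(R/R_0)$ plus a centered error. By (10) and (a3), the variances of these errors are summable over $\nu$. So $\hat R(x)=R/R_0$ almost surely. Given $R_0$, the rescaled data are i.i.d., with Gaussian predictor $R_0G$ and dimensionality $K$. Theorems 3.1 and 4.1 apply conditionally.

*The rescaling (6).* Let $\mathcal A$ be the σ-field of the curves set aside. Put $\bar a_l=a_l/\|a_l\|_\Gamma$ and

$$L=L(G)=\binom N2^{-1}\sum_l\big(\log|\bar a_l(G)|-c_0\big).$$

Direct substitution gives

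$$\log\hat R(x)=\log R+L-\eta,\qquad x/\hat R(x)=e^{-(L-\eta)}G,$$

where $\eta$ is the average of $L(G_i)-\log|\langle\varphi_1,G_i\rangle|+c_0$ over the last group.

**Lemma A.2.** *Let $G$ be independent of $\mathcal A$.*

*(a) $EL^2+E\eta^2\le cN^{-2}$.*

*(b) For a fixed finite-dimensional $V\subset H$, the conditional $L^2$ norm of $E(L\mid G_V,\mathcal A)$ given $\mathcal A$ has expectation at most $cN^{-2}\dim V$.*

*(c) For every real $s$, $Ee^{sL}$ is bounded for large $N$.*

*Proof.* In $\Gamma$-orthonormal coordinates on $H_d$, each curve acts as a positive multiple of a standard normal vector. So $\bar a_l$ is, up to sign, uniform on the unit sphere. For $l\ne l'$, given their common group if there is one, $\bar a_l$ and $\bar a_{l'}$ are independent and uniform in a subspace of dimension at least $N^2+1$. Therefore

$$E\langle\bar a_l,\bar a_{l'}\rangle_\Gamma^2\le N^{-2},\qquad E\|\mathsf P_V\bar a_l\|_\Gamma^2\le\dim V/d.$$

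With (10), this proves (b) and the bound on $EL^2$. Given the first $N$ groups, $\eta$ is an average of $N^2$ independent centered terms of bounded variance. This completes (a).

For (c), $L$ is the average, over all perfect matchings of the $N$ groups, of the corresponding average of $N/2$ terms. By convexity it suffices to treat one matching. Given $G$, its variables $|\bar a_l(G)|$ are i.i.d. copies of $|g||\theta|$. Here $g\sim N(0,I_d)$ is the coordinate vector of $G$, and $\theta$ is one coordinate of a uniform unit vector. For $N\ge4|s|$, Jensen's inequality gives

$$Ee^{sL}\le e^{-sc_0}\,E(|g|/\sqrt d)^s\,\big(E|\sqrt d\,\theta|^{\pm1/2}\big)^{2|s|},$$

where the sign is that of $s$. All factors are bounded for large $d$. □

*Proof of (ii).* Fix $\varphi_i$ and $\pi_j$. For one pair of observations, let $\Phi(\lambda,\lambda')$ be the value of $\langle u,\varphi_i\rangle\pi_j(r)$ computed from

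$$(e^{-\lambda}G,\ y,\ \log R+\lambda)\qquad\text{and}\qquad(e^{-\lambda'}G',\ y',\ \log R'+\lambda').$$

The rescaled data correspond to $(L-\eta,L'-\eta)$, where $L'=L(G')$. We call the data at $(-\eta,-\eta)$ the oracle data. Given $\mathcal A$, they follow a Gaussian model of dimensionality $K$.

Work on the event $|\eta|\le1$, whose probability tends to one. On the triangle with these two points and the origin as vertices, the first two derivatives of $\Phi$ are bounded by $cY$, where

$$Y=e^{3(|L|+|L'|)}(1+\|G\|+\|G'\|)^3.$$

By Lemma A.2(c), every moment of $Y$ and of $L$ is bounded for large $N$.

Let $\Delta=\Phi(L-\eta,L'-\eta)-\Phi(-\eta,-\eta)$, and expand to first order. The coefficient of $L$ depends on $G$ only through $G_V$, where $V$ is spanned by $\varphi_i$, the frequency $t$ of $\pi_j$, and $\beta_1,\ldots,\beta_K$. The same holds for $L'$ and $G'$. By Lemma A.2(b), the linear terms have conditional mean $O_P(N^{-2})$ given $\mathcal A$. For the remainder, Hölder's inequality gives

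$$E(L^2Y)\le(EL^2)^{9/10}\{E(L^2Y^{10})\}^{1/10}=O(N^{-9/5})=o(n^{-1/2}).$$

In the same way $E(\Delta^2;|\eta|\le1)\to0$. The pairs are i.i.d. given $\mathcal A$. Hence the rescaled and oracle cross-moment matrices satisfy $\hat M-\hat M^*=o_P(n^{-1/2})$.

Since $L$ and $\eta$ tend to zero, the same moment bounds show that the second-moment matrices of both data sets converge to those of the model $(G,(y,\log R))$. Orthonormalize with respect to these limits. As in Section A.3, each squared canonical correlation is $1+o_P(1)$ times the corresponding squared singular value of the cross-moment matrix.

For $j>k\ge K$, Theorem 3.1 gives $\sigma_j(\hat M^*)=O_P(n^{-1/2})$. So $T_k$ differs from its oracle version by $o_P(1)$, and the level statement follows from Theorem 3.1. The proof of Theorem 3.2(i) applies to the oracle data given $\mathcal A$, with $C$ multiplied by $e^\eta\to1$. This gives the chi-square limit.

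*Proof of (iii).* The gradient of $\Phi$ is at most $c\kappa_jY$ on the triangle above, and $E\Phi(0,0)^2\le c\kappa_j^2$, with $c$ independent of $i,j$. By Lemma A.2(a),

$$E(|\hat M_{ij}-M_{ij}|;\ |\eta|\le1)\le c\kappa_j(N^{-1}+n^{-1/2}).$$

Sum over the entries with their weights. The matrix defining $\tilde K$ is then within $O_P(n^{-3/10})$, in operator norm, of the infinite matrix $(2^{-i-j}M_{ij}/\kappa_j)$. The latter has rank $K$ by Theorem 2.1. Weyl's inequality completes the proof. □

### A.6 Proof of Theorem 4.3

Here $n$ is the number of observations. After a Borel injection we may assume $y\in[0,1]$ and take $\mathcal B=\{1,y,y^2,\ldots\}$.

To a law $Q$ whose predictor is equivalent to $\gamma$, associate the Gaussian model with $x\sim\gamma$ and the same conditional law of $y$. Let $K(Q)$ be the dimensionality of that model. The two predictor laws have the same null sets, so $K(Q)=K$ under (1).

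Let $(g_j)$ enumerate the functions $\psi(y)\cos\langle t,x\rangle$ and $\psi(y)\sin\langle t,x\rangle$, for $\psi\in\mathcal B$ and $t\in\mathcal T$. Define the metric

$$D(Q,Q')=\sum_j2^{-j}|E_Qg_j-E_{Q'}g_j|.$$

For $k\le\infty$, let $\mathcal N_{m,k}$ be the set of laws with predictor density in $\mathcal D_m$ and $K(Q)\le k$.

Each $\mathcal N_{m,k}$ is $D$-closed. To see this, let $Q_i\in\mathcal N_{m,k}$ converge to $Q$. Along a subsequence the predictor densities converge in $L^1(\gamma)$ to some $\varrho\in\mathcal D_m$, which must be the predictor density of $Q$. Any weak-* limit point $g$ of $E_{Q_i}(\psi(y)\mid x)$ in $L^\infty(\gamma)$ satisfies

$$\int g\,\varrho\,e^{i\langle t,x\rangle}d\gamma=E_Q[\psi(y)e^{i\langle t,x\rangle}],\qquad t\in\mathcal T.$$

Since $\varrho>0$, we get $g=E_Q(\psi(y)\mid x)$ almost everywhere for $\gamma$. So these regression functions converge weak-*. In the associated Gaussian models, each $\langle h,m_j\rangle_\Gamma$ is the integral of such a regression function against a fixed element of $L^1(\gamma)$, and so it converges. Vanishing of all minors of order $k+1$ passes to the limit. Theorem 2.1 gives $K(Q)\le k$.

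Let $\hat Q_n$ be the empirical law. Let $\hat m$ be the least $m$ with $D(\hat Q_n,\mathcal N_{m,\infty})\le n^{-1/4}$. Estimate $K$ by the least finite $k$ with $D(\hat Q_n,\mathcal N_{\hat m,k})\le n^{-1/4}$, or by 0 if either minimum does not exist.

We have $E\,D(\hat Q_n,Q)\le n^{-1/2}$. By the bounded differences inequality, $D(\hat Q_n,Q)\le n^{-1/4}$ eventually, almost surely. A closed set that does not contain $Q$ is at positive distance from it. Hence $\hat m$ eventually equals the least $m$ with $Q\in\mathcal N_{m,\infty}$, and then the estimator eventually equals $K$. □

### A.7 Proof of Theorem 4.4

Choose a nonzero, continuous, compactly supported function $g$ with $|g|\le1$ and $E[g(\zeta)\zeta^j]=0$ for $0\le j\le J$. This is possible because there are only finitely many linear constraints. Choose a continuous $\vartheta$ supported in $[-1,1]$ with $\sup|\vartheta|=1$.

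Let $a\not\equiv0$ and $b$ be continuous, supported in $[-1,1]$, and bounded by $\delta/4$. For $0\le\nu\le\delta/4$, let $Q_{a,b,\nu}$ have density

$$\{1+a(z_1)y\}\{1+b(z_1)g(z_2)\}+\nu\,\vartheta(z_1)^2g(z_2)\,y.$$

This density lies in $[1-\delta,1+\delta]$. The predictor has density $1+b(z_1)g(z_2)$. So the moment requirement of $\mathcal L$ holds both given $z_1$ and given $(z_1,z_2)$. The conditional density of $y$ is $1+yF(z_1,z_2)$, where

$$F=a(z_1)+\frac{\nu\,\vartheta(z_1)^2g(z_2)}{1+b(z_1)g(z_2)}.$$

If $\nu=0$, then $K=1$. If $\nu>0$, then $K=2$, for the following reason. Theorem 2.1, applied to the associated Gaussian model, places the EDR space inside $\operatorname{span}(\beta_1,\beta_2)$. If its dimension were at most one, the continuous function $F$ would be constant along some direction of the plane. Since $F$ vanishes for $|z_1|>1$ and is not identically zero, that direction would be the $z_2$-axis. But $F$ varies with $z_2$. Thus all these laws belong to $\mathcal L$.

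For a frequency $\omega$, define

$$a_\omega(z)=a(z)+\sqrt{2\nu}\,\vartheta(z)\cos\omega z,\qquad b_\omega(z)=b(z)+\sqrt{2\nu}\,\vartheta(z)\cos\omega z.$$

Then

$$a_\omega b_\omega=ab+\nu\vartheta^2+\sqrt{2\nu}\,\vartheta\,(a+b)\cos\omega z+\nu\vartheta^2\cos2\omega z.$$

By the Riemann–Lebesgue lemma, the density of $Q_{a_\omega,b_\omega,0}$ converges weak-* to that of $Q_{a,b,\nu}$ as $\omega\to\infty$. The densities are uniformly bounded, and product functions span a dense subspace of $L^1$. So the $n$-fold products converge too. For every bounded statistic $\phi$ of $n$ observations,

$$E_{a_\omega,b_\omega,0}\,\phi\longrightarrow E_{a,b,\nu}\,\phi.\tag{11}$$

Part (ii) follows on taking $a=\delta\vartheta/8$, $b=0$ and $0<\sqrt{2\nu}\le\delta/16$.

For (i), suppose that $\hat K_n$ is consistent on $\mathcal L$. Start from $a_1=\delta\vartheta/8$ and $b_1=0$. Assume inductively that $a_j,b_j$ and $n_1<\cdots<n_{j-1}$ have been chosen so that

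$$P(\hat K_{n_i}=2)>1/2\tag{12}$$

under $Q_{a_j,b_j,0}$ for every $i<j$.

Choose $\nu_j>0$ with $\sqrt{2\nu_j}\le2^{-j}\delta/16$, so small that these inequalities persist under $Q_{a_j,b_j,\nu_j}$. This law has $K=2$, so by consistency (12) also holds under it for some $n_j>n_{j-1}$. By (11), for large $\omega$ all $j$ inequalities hold under $Q_{a_{j+1},b_{j+1},0}$, where $a_{j+1}=(a_j)_\omega$ and $b_{j+1}=(b_j)_\omega$.

The sequences $a_j$ and $b_j$ stay within $\delta/16$ of $a_1$ and $b_1$, and they converge uniformly to continuous limits $a\not\equiv0$ and $b$. The law $Q_{a,b,0}$ belongs to $\mathcal L$ and has $K=1$. By convergence in total variation, $P(\hat K_{n_i}=2)\ge1/2$ under this law for every $i$. This contradicts consistency. □
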